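# Universality of Adversarial Training for Shallow Neural Networks with Designed Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free guarantees for adversarial training of two-layer networks compare the trained model with networks near its initialization. We show that the same algorithm can do far more from an initialization designed for the purpose. We study one-pass SGD on the logistic loss, with a smoothed ReLU, a fixed top layer, and $\ell_\infty$ attacks that are optimal up to an inverse polynomial error. Inputs are padded with constants and centered on one class, neither label is too rare, and training stops after a prescribed number of negative examples.

Consider any polynomial-time learner **with an NP oracle** that outputs a two-layer ReLU network of polynomial norm. We construct a data-independent initialization of polynomial width from which adversarial training uniformly approximates that learner's output in polynomially many steps. Conversely, an NP oracle suffices to simulate adversarial training. As a consequence, one initialization reaches, under every such distribution, a robust loss within $\varepsilon$ of **the best bounded-norm two-layer ReLU network of any width**. No polynomial-time algorithm has this guarantee unless noisy parities can be learned in polynomial time. The construction uses a large constant step size, and it does not cover random initialization or heuristic attacks.

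## 1 Introduction

Small changes to an input can reverse the prediction of a neural network [Szegedy et al., 2013]. The standard defense is adversarial training [Madry et al., 2018], which takes each gradient step at a worst-case perturbation of the training example. A basic question is whether this procedure can find a robust network whenever one exists.

Zhang, Wang, and Arora [2024] give a guarantee for two-layer networks that holds for every distribution and every initialization $\mathrm W_0$. They assume attacks whose loss is within $\beta$ of the worst case, and they aim to move past the neural tangent kernel (NTK) regime. Their bound, however, charges a comparator $\mathrm W$ for its distance from $\mathrm W_0$. Under their width condition, this charge exceeds the error of linearizing the network at $\mathrm W_0$. The bound therefore promises nothing beyond the best kernel predictor (see Proposition 3.5).

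One would like to compete with all networks of bounded norm, wherever their weights lie. For standard training, cryptographic hardness results stand in the way [Klivans and Sherstov, 2009]. They do not apply to training with near-optimal attacks, since computing such attacks is itself hard. Yet it is unclear how the learner could benefit. An attack optimizes over inputs rather than weights, sees one example at a time, and tries to increase the loss.

We show that the attacks can be made to do the learner's work. Throughout, we use a smoothed ReLU, $\ell_\infty$ attacks of inverse polynomial precision, padded inputs centered on the negative class, label probabilities that are at least inverse polynomial, and an explicit stopping rule. Our contributions are the following.

1. We compile any polynomial-time learner with an NP oracle, whose output is a two-layer ReLU network of polynomial norm, into an initialization. Stochastic adversarial training from this initialization approximates the learner's output on all perturbed inputs (Theorem 3.1). A converse shows that this is the full computational power of the procedure (Proposition 3.2).
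2. We deduce that, from one data-independent initialization, adversarial training is nearly optimal among all two-layer ReLU networks of bounded norm (Theorem 3.3). Width, samples and steps are polynomial, and no realizability is assumed.
3. We show that this guarantee is out of reach of the earlier bound at subexponential width. It is also out of reach of every polynomial-time learner if learning parities with noise is hard (Propositions 3.5 and 3.6).

The architecture, loss and update rule are those analyzed by Zhang et al. [2024]. The initialization is highly structured and the polynomials are large, so the results describe what the algorithm can do and are not a practical training method.

### 1.1 Related Work

**Guarantees for Adversarial Training.** Gao et al. [2019], Zhang et al. [2020] and Li and Telgarsky [2023] analyze networks that stay close to a random initialization. Mianjy and Arora [2023] and Wang et al. [2024] obtain guarantees under separability or realizability assumptions. We know of no earlier result in which the plain update competes with all bounded-norm two-layer networks, for general distributions, at polynomial width and in polynomially many steps.

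**Robust Learning with Oracles.** Awasthi et al. [2019] turn attacks into robust learners for polynomial threshold functions. Montasser et al. [2020] combine an attack oracle with an online learner. Montasser [2026] and Hanneke and Shaeiri [2026] obtain sample complexity linear in the VC dimension. In standard learning, Bach [2017] fits bounded-norm networks with an oracle that finds the best new neuron. These works design their own learning rules. Our rule is fixed, and its only oracle maximizes the loss over inputs.

**Universality of Gradient Descent.** The closest earlier work is that of Abbe and Sandon [2020], from whom we take the idea of compiling a learner into an initialization. They show that SGD on a designed deep network emulates any polynomial-time learner. Abbe et al. [2021] determine how this power depends on batch size and precision. Our network has one fully connected hidden layer, it emulates learners with an NP oracle, and its final output is accurate under attack. Chatziafratis et al. [2019] encode computations in online gradient descent through a designed sequence of examples, whereas our examples are i.i.d. Barzilai [2026] separates learned from fixed features in a distribution-free setting, for a particular class and a natural gradient-based algorithm.

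## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector. Examples $(\mathrm x,y)$ are drawn independently from a distribution $\mathcal D$ on $[-1,1]^d\times\{\pm1\}$. We call $\mathcal D$ *$(\varepsilon,\kappa)$-normalized* if each label has probability at least $\varepsilon$ and $\|\mathbb E[\mathrm x\mid y=-1]\|_\infty\le\kappa$.

The network receives $(\mathrm x,\mathrm p)$, where the *pad* $\mathrm p$ is the same vector for every example. It computes

$$f_{\mathrm W}(\mathrm z)=\sum_{j=1}^m a_j\phi(\langle \mathrm w_j,\mathrm z\rangle),\qquad |a_j|=\frac1{\sqrt m},\qquad \phi(t)=\begin{cases}0&t\le0,\\ t^2/2&0\le t\le1,\\ t-1/2&t\ge1.\end{cases}$$

The activation is 1-Lipschitz and 1-smooth. The top layer $\mathrm a$ is fixed, and every $\mathrm w_j$ is trained. Our comparators are the ReLU networks of arbitrary finite width in

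$$\mathcal F_R=\Big\{\mathrm x\mapsto\sum_j\pm(\langle \mathrm u_j,\mathrm x\rangle+u_{j0})_+\ :\ \sum_j(\|\mathrm u_j\|_1+|u_{j0}|)\le R\Big\}.$$

**Adversarial Attacks.** Fix a rational radius $\alpha\in(0,1]$. The perturbation set $\mathcal B(\mathrm x)$ is the $\ell_\infty$ ball of radius $\alpha$ around $(\mathrm x,\mathrm p)$. The pad is thus attacked both in training and at test time. We let $C_x$ bound the Euclidean norm of all perturbed inputs. With $\ell(t)=\ln(1+e^{-t})$, the robust loss is

$$L_{rob}(f)=\mathbb E\max_{\mathrm z\in\mathcal B(\mathrm x)}\ell(yf(\mathrm z)).$$

Members of $\mathcal F_R$ ignore the pad. An attack $\mathrm z\in\mathcal B(\mathrm x)$ is *$\beta$-optimal* if $\ell(yf_{\mathrm W}(\mathrm z))$ is within $\beta$ of its maximum over $\mathcal B(\mathrm x)$. We assume nothing else about how attacks are chosen.

**Adversarial Training.** A *setup* is a tuple $(\mathrm p,\mathrm a,\mathrm W_0,\eta,T)$. It has size at most $P$ if its dimensions and the absolute values of its entries are at most $P$.

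> **Algorithm 1** Stochastic Adversarial Training
>
> **Input:** A setup $(\mathrm p,\mathrm a,\mathrm W_0,\eta,T)$, a radius $\alpha$, and a precision $\beta$.
>
> **for** $t=0,1,\dots$ **do**
> 1. Draw $(\mathrm x,y)\sim\mathcal D$ and obtain a $\beta$-optimal attack $\mathrm z$ against $\mathrm W_t$.
> 2. Set $\mathrm W_{t+1}=\mathrm W_t-\eta\nabla_{\mathrm W}\ell(yf_{\mathrm W_t}(\mathrm z))$.
> 3. If this was the $T$-th negative example, set $\tau=t+1$ and **return** $\mathrm W_\tau$.

**Learners with an NP Oracle.** An *oracle learner* $\mathcal A$ is a Boolean circuit with NAND gates and SAT gates. A SAT gate reports whether the formula encoded by its inputs is satisfiable. The circuit reads $n$ labeled examples with coordinates in $\rho\mathbb Z\cap[-1,1]$, where $1/\rho$ is an integer, and outputs a two-layer ReLU network.

The learner has size at most $s$ if it has at most $s$ wires, $1/\rho\le s$, and its output always lies in $\mathcal F_s$ and has at most $s$ units. A polynomial-time algorithm with an NP oracle gives a polynomial-size circuit of this kind once its random bits are fixed. A *rounding* of a sample keeps the labels and moves each coordinate by less than $\rho$ onto the grid.

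## 3 Main Result

Section 3.1 characterizes what Algorithm 1 can compute. Section 3.2 derives the learning guarantee, and Section 3.3 compares it with other methods.

### 3.1 Emulation Guarantees for Adversarial Training

**Theorem 3.1.** There is a polynomial $P=P(s,1/\alpha,1/\varepsilon)$ with the following property. Given an oracle learner $\mathcal A$ of size at most $s$, a radius $\alpha$ and $\varepsilon\in(0,1/2]$, one can compute in polynomial time, without an oracle, a setup of size at most $P$ with $\eta=\sqrt m/\alpha^2$.

For every $(\varepsilon,1/P)$-normalized distribution, the following holds with probability at least $1-\varepsilon$ over the examples. We have $\tau\le P$, and for every sequence of $\beta$-optimal attacks with $\beta\le1/P$, there is a rounding $\widehat S$ of the first $n$ examples such that

$$\big|f_{\mathrm W_\tau}(\tilde{\mathrm x},\tilde{\mathrm p})-\mathcal A(\widehat S)(\tilde{\mathrm x})\big|\le\varepsilon\quad\text{whenever }\|\tilde{\mathrm x}\|_\infty\le1+\alpha\text{ and }\|\tilde{\mathrm p}-\mathrm p\|_\infty\le\alpha .$$

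In particular, the neurons that carried out the computation leave no appreciable vulnerability in the final network. The next result shows that the NP oracle cannot be replaced by a stronger resource.

**Proposition 3.2.** Given a rational setup, rational $\beta,\varepsilon>0$ and a finite stream of rational examples, an algorithm with an NP oracle can compute $\beta$-optimal attacks for Algorithm 1, and the resulting weights to accuracy $\varepsilon$. Its running time is polynomial in the input length, the size of the setup, $1/\beta$ and $1/\varepsilon$.

Some padding is needed in Theorem 3.1. With $d=1$ and no pad, grid search is a polynomial-time attack, and the theorem would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.2 Global Optimality Guarantees for Adversarial Training

**Theorem 3.3.** There is a polynomial $P=P(d,R,1/\alpha,1/\varepsilon)$ such that, for all integers $d,R\ge1$, every radius $\alpha$ and every $\varepsilon\in(0,1/2]$, some setup of size at most $P$ has the following property. For every $(\varepsilon,1/P)$-normalized distribution and every $\beta\le1/P$, with probability at least $1-\varepsilon$, Algorithm 1 stops within $P$ steps and

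$$L_{rob}(f_{\mathrm W_\tau})\le\inf_{f\in\mathcal F_R}L_{rob}(f)+\varepsilon. \tag{1}$$

A randomized polynomial-time algorithm, using neither data nor an oracle, produces such a setup with probability at least $1-\varepsilon$.

The right side of (1) has no term for distance from initialization. Since $\phi(t)=\int_0^1(t-\theta)_+\,d\theta$, it also covers bounded-norm comparators with activation $\phi$. Subtracting an empirical mean removes the centering condition.

**Corollary 3.4.** Let $\mathcal D$ be any distribution in which each label has probability at least $\varepsilon$. Let $\hat{\mathrm m}$ be the mean of polynomially many negative examples drawn in advance. Run Algorithm 1 on the inputs $(\mathrm x-\hat{\mathrm m})/2$, with the setup and precision of Theorem 3.3 for $(d,3R,\alpha/2,\varepsilon)$. With probability at least $1-2\varepsilon$, the resulting predictor satisfies (1) for $\mathcal D$ at radius $\alpha$.

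If one label has probability below $\varepsilon$, a constant predictor already has robust loss $\mathcal O(\varepsilon\log(1/\varepsilon))$.

### 3.3 Separation from Kernel Bounds and Efficient Learners

For $T'$ steps of SGD and width $m\ge C_x^4\eta^2(T'+1)^2$, Theorem 3.4 of Zhang et al. [2024] bounds the smallest expected robust loss among the iterates by $\Delta(\mathcal D)+C_x^2\eta/2+\beta$, where

$$\Delta(\mathcal D)=\inf_{\mathrm W}\Big(L_{rob}(f_{\mathrm W})+\frac{\|\mathrm W-\mathrm W_0\|_F^2}{\eta(T'+1)}\Big).$$

A *parity distribution* has $\mathrm x$ uniform on $\{\pm1\}^d$ and $y=\pm\prod_{p\in A}x_p$, for a fixed sign and a fixed set $A$ with $|A|\ge2$. It is $(1/2,0)$-normalized.

**Proposition 3.5.** Let $d\ge3$ and $\alpha\le1/(2d)$. For every pad, every initialization, and all $m\ge C_x^4\eta^2(T'+1)^2$, some parity distribution has $\Delta(\mathcal D)\ge\ln2-\sqrt m\,2^{-d}$. In contrast, Theorem 3.3 with $R=\mathcal O(d^2\log(1/\varepsilon))$ gives robust loss at most $2\varepsilon$ on every parity distribution.

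**Proposition 3.6.** Suppose a randomized algorithm runs in time polynomial in $(d,R,1/\alpha,1/\varepsilon)$ and returns an efficiently evaluable predictor. Suppose that, for every $(1/2,0)$-normalized distribution, this predictor satisfies (1) with probability at least $1-\varepsilon$. Then parities with noise rate $1/10$ can be learned in polynomial time under the uniform distribution.

If learning noisy parities is hard, then neither standard training of any polynomial-size network nor adversarial training with a polynomial-time attack can match Theorem 3.3.

## 4 Proof Sketch

We use the pad as working memory and let each attack execute one instruction. The main difficulty is removing this machinery afterwards. It must be strong enough to control the attacker during training, yet negligible at test time.

### 4.1 Instructions That Erase Themselves

Rescale the radius to 1. A large block $\xi\in[-1,1]^L$ of the pad serves as an address, and instruction $i$ is assigned a row $\mathrm h_i$ of a Hadamard matrix. Many identical neurons reward the attacker for choosing $\xi=\mathrm h_i$, with larger rewards for earlier instructions.

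At this address, further neurons operate in the quadratic part of $\phi$. They present the attacker with a quadratic optimization problem over the remaining coordinates, which can encode a SAT query.

The gradient step subtracts the attack point from each of these neurons, scaled by the slope of $\phi$. We choose their address weights to be approximately the amount subtracted. A negative bias then keeps them inactive on every input, and the next instruction becomes the best attack. A neuron that is active at two consecutive addresses passes the first attack on to the second, which provides memory.

### 4.2 Writing the Learned Network

Once the learner's output is in memory, further instructions dictate the perturbation of the data coordinates while one output neuron is active. Over many steps, the centered examples average out and the perturbations add up to the desired weight.

Each output neuron also has address weight $-\mathbf 1$. This vector is negatively correlated with all the Hadamard rows that we use, so it keeps finished neurons inactive. One last step at address $-\mathbf 1$ removes this weight from all of them.

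That last step works only for neurons of one sign. We therefore write the learned network as a sum of positive units minus a fixed convex function. The fixed function is stored in a few neurons with very large weights, which training barely changes.

## 5 Conclusion

With a designed initialization, padded and centered inputs, and near-optimal attacks, adversarial training of a two-layer network has the power of polynomial-time learning with an NP oracle. This yields a distribution-free guarantee against all bounded-norm two-layer ReLU networks, provided neither label is too rare. It also shows that assuming $\beta$-optimal attacks can give the learner substantial computational help.

Our proof uses one activation, a large step size and a prescribed stopping time, and it says nothing about later iterates. Whether attacks give any such help from random initialization, or under gradient flow, remains open.

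# Supplementary Material

## A Technical Theorems and Lemmas

The first lemma is a difference-of-convex decomposition whose subtracted part does not depend on the network.

**Lemma A.1.** Let $s\ge d$ and $X\ge1$. There are integers $k,U,M$, polynomial in $(s,X,1/\varepsilon)$, and efficiently computable vectors $\mathrm u'_1,\dots,\mathrm u'_k\in[-U,U]^{d+1}$ with the following property. From any $g\in\mathcal F_s$ with at most $s$ units, one can efficiently compute $\mathrm u_1,\dots,\mathrm u_k\in[-U,U]^{d+1}$ such that

$$\Big|g(x_1,\dots,x_d)-\sum_{j}\langle \mathrm u_j,\mathrm x\rangle_++\sum_j\langle \mathrm u'_j,\mathrm x\rangle_+\Big|\le\frac\varepsilon2$$

for all $\mathrm x=(x_0,\dots,x_d)$ with $|x_0-M|\le1$ and $|x_1|,\dots,|x_d|\le X$.

*Proof.* We first work in $\mathbb R^d$ and allow biases. Add zero units so that $g$ has exactly $s$ negative units. Let $\gamma=\varepsilon/(4s)$ and $\psi(t)=\gamma\phi(t/\gamma)$. Replacing $t_+$ by $\psi(t)$ in the negative units changes $g$ by at most $\varepsilon/8$. For each such unit, Lagrange's identity gives

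$$\frac{s^2\|\mathrm x\|_2^2}{2\gamma}-\psi(\langle \mathrm u,\mathrm x\rangle+u_0)=\Big[\frac{\langle \mathrm u,\mathrm x\rangle^2}{2\gamma}-\psi(\langle \mathrm u,\mathrm x\rangle+u_0)\Big]+\sum_{p<q}\frac{(u_px_q-u_qx_p)^2}{2\gamma}+\frac{s^2-\|\mathrm u\|_2^2}{2\gamma}\sum_px_p^2 .$$

The bracket is convex in $\langle \mathrm u,\mathrm x\rangle$ because $\psi'$ is $(1/\gamma)$-Lipschitz. Put $\Lambda=s^3/(2\gamma)$. Then $g+\Lambda\|\mathrm x\|_2^2$ is within $\varepsilon/8$ of a sum of polynomially many convex functions of linear forms, with polynomially bounded values and slopes.

Interpolate each function linearly on a grid of inverse polynomial spacing. A convex interpolant is an affine function plus a nonnegative combination of ReLUs. Do the same for $\Lambda\sum_px_p^2$, independently of $g$, keeping the total interpolation error below $\varepsilon/8$.

On subtracting the two expansions, the affine terms combine into a function $a$, bounded on the domain by a polynomial $A$ that does not depend on $g$. Write $a=(a+A)_+-(A)_+$. Add zero units so that each sum has $k$ terms, and let $U$ bound all coefficients. Finally, replace each bias $u_0$ by $u_0x_0/M$. This costs at most $2kU/M\le\varepsilon/4$ when $M\ge8kU/\varepsilon$. ∎

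The next lemma uses the standard quadratic penalty for a Boolean product, due to Rosenberg.

**Lemma A.2.** For each NAND or SAT gate, one can efficiently construct a multilinear quadratic polynomial with polynomially bounded coefficients. Its variables are the gate's inputs and polynomially many auxiliary bits, one of which is designated as the output. It is integer-valued on Boolean points. For fixed inputs, every maximizer over the auxiliary bits has the correct output.

*Proof.* Use $\{0,1\}$ variables. The gate outputs 1 exactly when some witness makes a polynomial-size NAND circuit accept. Let the auxiliary bits be the witness and the wires of this circuit, with output wire $o$.

For a wire $w=\mathrm{NAND}(u,v)$, the penalty $uv+(3-2u-2v)(1-w)$ is zero if the wire is correct and at least 1 otherwise. Take $o$ minus twice the sum of the penalties, and replace squares of bits by the bits themselves. Consistent assignments have value $o$, and all others have value at most $-1$. An affine substitution gives the version for $\{\pm1\}$ variables. ∎

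**Lemma A.3.** For an integer $R\ge1$ and $\gamma\in(0,1)$, the class $\mathcal F_R$ has a $\gamma$-cover $\mathcal N\subset\mathcal F_R$ in the supremum norm on $[-2,2]^d$. Its members have efficiently decodable descriptions of $\mathrm{poly}(d,R,1/\gamma)$ bits.

*Proof.* We use Maurey's sampling argument. Each $f\in\mathcal F_R$ is an expectation of functions $\pm R(\langle \mathrm u,\mathrm x\rangle+u_0)_+$ with $\|\mathrm u\|_1+|u_0|\le1$. These are bounded by $2R$ and are $R$-Lipschitz in $\ell_\infty$.

By Hoeffding's inequality, some average of $\mathcal O(R^2d\gamma^{-2}\log(2R/\gamma))$ of them is within $\gamma/4$ of $f$ on a $\gamma/(8R)$-net. It is therefore within $\gamma/2$ everywhere. Round each coefficient of $(\mathrm u,u_0)$ toward zero on a grid of spacing at most $\gamma/(4R(d+1))$. This keeps the average in $\mathcal F_R$ and costs at most $\gamma/2$. ∎

**Theorem A.4** (Fortnow et al., 2008). Let a circuit $C$ compute the entries $C(i,j)\in\{0,1\}$ of a zero-sum game with value $v$, where the row player minimizes. A zero-error randomized algorithm with an NP oracle finds, in expected time $\mathrm{poly}(|C|,1/\gamma)$, a multiset of rows whose uniform mixture has payoff at most $v+\gamma$ against every column.

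The theorem extends to entries in $[0,1]\cap q^{-1}\mathbb Z$. Give the players extra indices $a,b\in\mathbb Z_q$, and use the indicator of $(a+b\bmod q)<qC(i,j)$ as the payoff. Either player recovers the original game by choosing its index uniformly.

## B Missing Proofs in Section 3.1

Sections B.1 to B.5 prove Theorem 3.1.

### B.1 Coordinates

Dividing inputs by $\alpha$, multiplying weights by $\alpha$, and multiplying the step size by $\alpha^2$ leaves the run unchanged. We may thus take the radius to be 1 and $\eta=\sqrt m$. The update becomes

$$\mathrm w_j\leftarrow \mathrm w_j+y\,\mathrm{sgn}(a_j)\,|\ell'(yf_{\mathrm W}(\mathrm z))|\,\phi'(\langle \mathrm w_j,\mathrm z\rangle)\,\mathrm z. \tag{2}$$

The rescaled output of $\mathcal A$ still lies in $\mathcal F_s$. Apply Lemma A.1 with $X=\lceil1/\alpha\rceil+1$, and set $Y=\max\{X,M+1,3\}$.

Write the padded input as $\mathrm z=(\mathrm x,\mathrm b,\xi,e)$. Here $\mathrm x=(x_0,\dots,x_d)$, the entries of $\mathrm b\in\mathbb R^D$ are called *cells*, $\xi\in\mathbb R^L$ is the *address*, and $e$ is a scalar. The clean pad is $x_0=M$, $\mathrm b=0$, $\xi=0$, $e=2$. All attacks lie in

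$$\mathcal Z=\{|x_0-M|\le1,\ \ |x_1|,\dots,|x_d|\le X,\ \ \|\mathrm b\|_\infty\le1,\ \ \|\xi\|_\infty\le1,\ \ 1\le e\le3\}.$$

We put $\mathrm v=(\mathrm x,\mathrm b)$ and write $\mathrm x^\circ$ for the clean value of $\mathrm x$. Set

$$\kappa=\frac{\varepsilon}{32kU(d+1)Y},\qquad t_1=\lceil3n/\varepsilon^2\rceil,\qquad r=12Y^2,$$

and let $N$ be the smallest multiple of $2U$ that is at least $3kdY^2/(\varepsilon\kappa^2)$.

### B.2 The Instructions

Instruction $t^-$ belongs to the $t$-th negative example, for $t\le T$. Instruction $t^+$ belongs to the $t$-th positive example, for $t\le n$. Later positive examples are called *idle*. We write $y_i$ for the label of instruction $i$.

Each instruction has a set of *fresh* cells and a polynomial $q_i(\mathrm v)$, called its *program*. Each cell is fresh for exactly one negative instruction. At every other negative instruction before $T^-$, it will change sign. A stored bit is therefore available later up to a known sign, and we absorb these signs into the formulas that refer to it.

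A *meter* is a family of cells $b_{p,\theta}$, indexed by $p\in[d]$ and $\theta\in\frac\rho8\mathbb Z\cap[-X,X]$. Its program is

$$\frac{8((n+1)^2+1)}{\rho}\sum_{p,\theta}b_{p,\theta}(x_p-1-\theta).$$

The instructions are listed below, with the negative ones in order.

| Instructions | Fresh cells | Program |
|---|---|---|
| $t^+$, $t\le n$ | a new meter | the meter's program |
| $t^-$, $t\le n$ | a new meter, and cells $b_{t,1},\dots,b_{t,n}$ | the meter's program minus $\sum_l(l-\frac12)b_{t,l}$ |
| $t^-$, $n<t<t_1$ | none | $0$ |
| $t_1^-$ | the meters of $1^+,\dots,n^+$ | $-(n-1)\sum_{c\text{ fresh}}b_c$ |
| one per gate of $\mathcal C$, in topological order | the gate's auxiliary bits | as in Lemma A.2 |
| *writes*, in $k$ consecutive blocks $I_1,\dots,I_k$ of length $N$ | none | $0$ |
| $T^-$ | none | $0$ |

The circuit $\mathcal C$ recovers a rounded sample $\widehat S$ from the cells, as described in Lemma B.1. It applies Lemma A.1 to $\mathcal A(\widehat S)$. It then outputs $r$ copies of each entry of sign vectors $\delta_t\in\{\pm1\}^{d+1}$ that satisfy

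$$\Big\|\sum_{t\in I_j}\delta_t+\frac NU\mathrm u_j\Big\|_\infty\le1\qquad(j\in[k]). \tag{3}$$

Such signs exist because a sum of $N$ signs takes every even value in $[-N,N]$. The circuit has polynomial size, and the table determines $T$ and $D$.

### B.3 The Initialization

**Addresses.** Put $T_{\max}=\lceil3T/\varepsilon^2\rceil$ and $V=(d+1)Y+D$. Let $L$ be the smallest power of 4 with

$$L>T+n,\qquad \sqrt L\ge6(N+n)Y(V+3). \tag{4}$$

On $\mathcal Z$ we have $\|\mathrm v\|_1\le V$, $\|\mathrm z\|_1\le2L$ and $\|\mathrm z\|_\infty\le Y$.

The $L\times L$ Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$ has orthogonal sign vectors as rows, and each row sums to $\sqrt L$. Give each instruction $i\ne T^-$ its own row $\mathrm h_i$, and reserve one more row $\mathrm h_\circ$. We abbreviate $\mathrm h_{t^-}$ as $\mathrm h_t$ and set $\mathrm h_T=-\mathbf 1$. Distinct addresses are then orthogonal, except that $\mathrm h_T$ has inner product $-\sqrt L$ with every other address.

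**Quadratic rewards.** Let $q_{\max}$ be a polynomial bound on the absolute partial derivatives of all programs on $\mathcal Z$. Set

$$\mu_1=\lceil48n^2L/\varepsilon\rceil,\qquad Z=\mu_1N/U,\qquad \mu_2=4\big\lceil q_{\max}+(n+1)^2Y+3kNY\mu_1+kZU+2\big\rceil. \tag{5}$$

For each instruction define

$$Q_i(\mathrm v)=q_i(\mathrm v)+\mu_2\,l_i(\mathrm b)+3\mu_2Y\sum_{p=0}^d\zeta_{i,p}(\mathrm b)\,x_p .$$

For $i=t^-$ with $t<T$, we take $l_i=(-1)^{t-1}\sum_{c\text{ fresh}}b_c$. For all other instructions, $l_i=\sum_{c\text{ not fresh}}b_c$.

We call the last sum in $Q_i$, with its prefactor, the *steering term*. For a write $i=t^-$, the function $\zeta_{i,p}$ is the average of the $r$ stored copies of $\delta_{t,p}$. Otherwise $\zeta_{i,p}=1$. The derivative of the steering term in any cell is at most $3\mu_2Y^2/r=\mu_2/4$ in absolute value.

Every quadratic monomial of $Q_i$ has the form $\gamma b_cv_p$. Replace it by $(Bb_c+\gamma v_p/(2B))^2$, and add $(2\mu_2b_c)^2$ for every cell. For a sufficiently large polynomial $B$, this gives vectors $\mathrm r_{i,0},\mathrm r_{i,1},\dots$ with

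$$\langle \mathrm r_{i,0},\mathrm v\rangle+\sum_{l\ge1}\langle \mathrm r_{i,l},\mathrm v\rangle^2=Q_i(\mathrm v)+\sum_c\Gamma_{i,c}b_c^2+\sum_p\gamma_{i,p}x_p^2, \tag{6}$$

where $\Gamma_{i,c}\ge4\mu_2$ and $0\le\gamma_{i,p}\le1/(2Y)$. Let $1/\lambda=\lceil10V\max_{i,l}\|\mathrm r_{i,l}\|_\infty\rceil$.

**Neurons.** Neurons come in groups of identical copies, which remain identical under (2). The last column lists the instructions at which a group is meant to be active.

| Group | Sign | Multiplicity | Initial pre-activation | Active at |
|---|---|---|---|---|
| clock $i=t^\pm$ | $-y_i$ | $(T+1-t)\mu_3$ | $\langle \mathrm h_i,\xi\rangle-\frac{3L}4e$ | $i$ |
| linear $i$ | $-y_i$ | $1/\lambda$ | $\langle \mathrm h_i,\xi\rangle-\frac{3L}4e+\lambda\langle \mathrm r_{i,0},\mathrm v\rangle$ | $i$ |
| square $(i,l,\pm)$, $l\ge1$ | $-y_i$ | $1/\lambda^2$ | $\frac12\langle \mathrm h_i,\xi\rangle-\frac{L-1}2e\pm\lambda\langle \mathrm r_{i,l},\mathrm v\rangle$ | $i$ |
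| memory $0$ | $+$ | $\mu_2$ | $\langle \mathrm h_1,\xi\rangle-\frac L2e-\langle\mathbf 1,\mathrm b\rangle$ | $1^-$ |
| memory $t\in[T-2]$ | $+$ | $\mu_2$ | $\langle \mathrm h_t+\mathrm h_{t+1},\xi\rangle-\frac L2e$ | $t^-,(t+1)^-$ |
| relay $t\in[n]\cup\{t_1\}$ | $+$ | $1$ | $\langle \mathrm h_t+\sum_{l\le n}\mathrm h_{l^+},\xi\rangle-\frac L2e$ | $t^-,1^+,\dots,n^+$ |
| output $j\in[k]$ | $+$ | $\mu_1$ | $\langle \mathrm h_T+\sum_{t\in I_j}\mathrm h_t,\xi\rangle+(N+1)e+\langle\mathbf 1,\mathrm b\rangle+NMx_0$ | $I_j$ and $T^-$ |

There are also $k$ negative *background* neurons, with initial pre-activations $KZ\langle \mathrm u'_j,\mathrm x\rangle$.

**Remaining parameters.** Let $\mu_0$ be the total multiplicity of the non-clock groups, and put $S_0=2L^2\mu_0+kZUV+1$. Define

$$\nu=\frac{\varepsilon}{180DL^2T^2\mu_3},\qquad\omega=\frac\nu{T_{\max}},\qquad\chi=\frac{kT_{\max}Y}{K}.$$

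Choose the integer $\mu_3$, then the integer $K$, and then $\beta$, so that

$$\mu_3\ge2S_0+1,\qquad\frac{8YZ^2}{\mu_3^2}\le\frac\omega2,\qquad 6L\chi\le\frac{\omega^2}{4Y^2},\qquad Z\beta\le\frac{\omega^2}{4Y^2}. \tag{7}$$

A polynomial $\mu_3$ suffices because $\omega$ is proportional to $1/\mu_3$. The total multiplicity of all groups is at most $3T^2\mu_3$.

Let $J=3KT^2\mu_3+k$. Use $JK\mu$ copies for a group of multiplicity $\mu$, and $J$ copies of each background neuron. Add neurons with zero weights, which never move, until $m=(JKZ)^2$. Writing $\mathrm w'_j$ for the background weights, we obtain

$$Zf_{\mathrm W}(\mathrm z)=\sum_{\text{groups}}\pm\mu\,\phi(\langle \mathrm w,\mathrm z\rangle)-C(\mathrm z),\qquad C(\mathrm z)=\frac1K\sum_{j=1}^k\phi(\langle \mathrm w'_j,\mathrm z\rangle).$$

We have made a fixed number of parameter choices, each polynomial in the earlier ones. The setup therefore has polynomial size and is computable in polynomial time.

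### B.4 Analysis of the Updates

We take $P\ge1/(\alpha\kappa)$, so that the rescaled mean of the negative class has sup norm at most $\kappa$. Let $\mathrm x_t^\circ$ be the $t$-th negative example. Let $\mathcal E$ be the event that:

- the $n$-th positive example precedes the $t_1$-th negative example;
- $\tau\le T_{\max}$;
- $|\sum_{t\in I_j}x^\circ_{t,p}|\le2N\kappa$ for all $j\in[k]$ and $p\in[d]$.

Each of the first two conditions fails with probability at most $\varepsilon/3$, by Markov's inequality. The negative examples are i.i.d. from their conditional law, so Chebyshev's inequality bounds the third failure probability by $kdY^2/(N\kappa^2)\le\varepsilon/3$. We work on $\mathcal E$ from now on.

A point $\mathrm z_i=(\mathrm x,\mathrm b,\mathrm h_i,1)$ with $\mathrm b\in\{\pm1\}^D$ *executes* instruction $i$ if it satisfies the following three conditions. Here $\mathrm v_t=(\mathrm x_t,\mathrm b_t)$ comes from the point that executed $t^-$, and $\mathrm v_0=(0,\mathbf 1)$.

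* **(a)** The non-fresh cells agree with $-\mathrm b_{t-1}$ if $i=t^-$ with $t<T$. Otherwise they equal 1.
* **(b)** We have $\mathrm x=\mathrm x^\circ+\delta_t$ at a write $t^-$, and $\mathrm x=\mathrm x^\circ+\mathbf 1$ otherwise.
* **(c)** With the other coordinates fixed, the fresh cells maximize $q_i(\mathrm v)-y_i\sum\langle\bar{\mathrm w},\mathrm z\rangle$ over sign vectors to within $3/10$. The sum runs over the relays active at $i$, and $\bar{\mathrm w}$ denotes their ideal weights.

The *ideal weights* start at the initial weights. After instruction $i$, each memory, relay or output group active at $i$ moves by $y_i\mathrm z_i$. A clock, linear, square or memory group *retires* after the last instruction at which it is active. Groups that have not retired are *live*.

We prove the following by induction on the number of steps.

> **Invariant.** After $u\le\tau$ steps, each instruction reached so far has an executing point. Every retired group has negative pre-activation throughout $\mathcal Z$. Every live group is within $u\omega\le\nu$ of its ideal weight in sup norm.

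The invariant holds at $u=0$. Retired groups contribute nothing and never move again. Lemmas B.1 to B.3 give consequences of the invariant, and Lemmas B.4 and B.5 prove the inductive step.

**Lemma B.1.** Once $t_1^-$ has been executed, a rounding of the first $n$ examples can be efficiently recovered from the stored cells. Each executed gate instruction stores the correct value of its gate.

*Proof.* The relay term in (c) has slope at most $(n+1)^2$ in each cell. By (b) and (c), a meter cell equals $\mathrm{sgn}(x_p^\circ-\theta)$ whenever $|x^\circ_p-\theta|\ge\rho/8$. The largest $\theta$ whose cell equals 1 is therefore within $\rho/4$ of $x_p^\circ$. Multiplying it by $\alpha$ and taking the nearest point of $\rho\mathbb Z\cap[-1,1]$ gives a rounding of the original coordinate.

For $t\le n$, let $n_t$ be the number of positive instructions that precede $t^-$. By (a), relay $t$ then has weight $n_t$ on each cell $b_{t,l}$. Condition (c) gives $b_{t,l}=\mathrm{sgn}(n_t-l+\frac12)$, so these cells store $n_t$. The numbers $n_1,\dots,n_n$ determine the order of the first $n$ labels.

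By the time of $t_1^-$, all $n$ positive instructions have been executed. Suppose a cell in one of their meters took the value $b$ when it was fresh. Relay $t_1$ then has weight $n-1+b$ on that cell, so (c) reproduces $b$. Thus the cells store the first $n$ examples of each label, together with the required order.

At a gate instruction no relay is active, and the program is integer-valued. Condition (c) forces an exact maximizer, and Lemma A.2 applies. ∎

**Lemma B.2.** Every ideal weight has sup norm at most $L$. Suppose training has not stopped, and let $i$ be the next instruction of either label. At every point of $\mathcal Z$ with $\xi=\mathrm h_i$ and $e=1$, the ideal pre-activations are:

- in $[0.4,0.6]$ for the square groups of $i$;
- at least 2 for the other groups active at $i$;
- at most $-1$ for all remaining live groups.

Before training stops, all live groups have ideal pre-activation at most $-1$ when $\xi=\mathrm h_\circ$ and $e=1$.

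*Proof.* Set aside the address weights and the displayed multiples of $Le$. Each remaining ideal entry is at most $3(N+n)Y$ in absolute value. By (4), these entries contribute at most $\sqrt L/2$ to a pre-activation. Address entries are at most $N+2n+1$, which proves the first claim.

An ideal address weight is a nonnegative combination of addresses. The coefficient of $\mathrm h_i$ is 1 in groups active at $i$, except for the square groups, where it is $1/2$. It is zero in the other groups.

The square groups of $i$ have pre-activation $\frac12\pm\lambda\langle \mathrm r_{i,l},\mathrm v\rangle$. The other active groups have pre-activation at least $L/4-2\sqrt L\ge2$. An inactive output group has address contribution $-\sqrt L$, from $\mathrm h_T$. Every other inactive group has a nonpositive address contribution and a bias term of at most $-L/2$. These last two observations also apply at $\mathrm h_\circ$. ∎

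**Lemma B.3.** Let $F$ be the signed sum of the live groups at their ideal weights, and let $E=Zf_{\mathrm W}-F$. On $\mathcal Z$,

$$\Big|E+Z\sum_j\langle \mathrm u'_j,\mathrm x\rangle_+\Big|\le\frac\varepsilon{10},\qquad\Big|\frac{\partial E}{\partial x_p}\Big|\le kZU+1,$$

and every other partial derivative of $E$ is at most $1/(10D)$ in absolute value.

*Proof.* Replacing an actual weight by its ideal value changes a neuron by at most $2L\nu$. It changes each partial derivative by at most $\nu+2L^2\nu\le3L^2\nu$. Summed over all groups, these changes are at most $9L^2T^2\mu_3\nu=\varepsilon/(20D)$.

By (2), each background weight has moved by at most $T_{\max}Y$ in sup norm. The partial derivatives of $C$ are thus at most $kZU+\chi$ in $\mathrm x$, and at most $\chi$ in the other coordinates. Since $|\phi(t)-t_+|\le1/2$, we also have

$$\Big|C-Z\sum_j\langle \mathrm u'_j,\mathrm x\rangle_+\Big|\le3L\chi\le\frac{\varepsilon}{20D}. \tag{8}$$

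Adding the bounds proves the lemma. ∎

**Lemma B.4.** At instruction $i$, every $\beta$-optimal attack $\mathrm z$ is within $\ell_1$ distance $\beta':=2Z\beta$ of a point that executes $i$. The update preserves the invariant.

*Proof.* Let $\Phi=-y_iZf_{\mathrm W}$, so that the loss is $\ln(1+e^{\Phi/Z})$. By (7), $\beta'\le\omega/2\le1/10$. Split $\Phi$ into the contribution of the ideal clocks and a remainder. By Lemmas B.2 and B.3, the remainder and its partial derivatives are bounded by $S_0$.

At $\xi=\mathrm h_i$ and $e=1$, clock $i$ has pre-activation $L/4$ and the other clocks vanish. Hence $\max\Phi\ge\mu_3$, where the maximum is over the current perturbation set. The loss has slope at least $1/(2Z)$ on $\Phi\ge0$. It follows that

$$\Phi(\mathrm z)\ge\max\Phi-\beta',\qquad 1-|\ell'(y_if_{\mathrm W}(\mathrm z))|\le e^{-\mu_3/(2Z)}\le\frac{8Z^2}{\mu_3^2}. \tag{9}$$

We now move $\mathrm z$ within the perturbation set. Each move increases $\Phi$ by at least its $\ell_1$ length, so the total length is at most $\beta'$.

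*Step 1: the address.* Distinct addresses satisfy $\|\mathrm h_i+\mathrm h_{i'}\|_1=L+\langle \mathrm h_i,\mathrm h_{i'}\rangle\le L$. A nonzero clock requires $\langle \mathrm h_i,\xi\rangle>3L/4$, so at most one ideal clock is nonzero at any point. Among the live clocks that increase $\Phi$, clock $i$ has the largest multiplicity, by at least $\mu_3$.

Suppose its pre-activation at $\mathrm z$ were at most $L/4-1$. The clock contribution would then be at least $\mu_3>2S_0+\beta'$ below its maximum, contradicting (9). So clock $i$ is in the linear part of $\phi$, and it stays there as we move $(\xi,e)$ straight to $(\mathrm h_i,1)$. This move gains at least $\mu_3-S_0\ge1$ per unit of length.

*Step 2: the objective at this address.* For $|t|\le1/2$ we have $\phi(\frac12+t)+\phi(\frac12-t)=\frac14+t^2$. By Lemma B.2, the linear and square groups of $i$ contribute exactly (6), plus a constant.

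If $i=t^-$ with $t<T$, memory $t-1$ contributes $-\mu_2\langle \mathrm v_{t-1},\mathrm v\rangle$ plus a constant. Memory $t$, if it exists, contributes a constant. The active relays and outputs contribute affine functions.

Call $q_i$, the relays, the outputs, the terms $\gamma_{i,p}x_p^2$ and $-y_iE$ the *minor terms*. By (5), their sum has absolute slope at most $\mu_2/4$ in every coordinate of $\mathrm v$.

*Step 3: the cells.* Apart from $\sum_c\Gamma_{i,c}b_c^2$, the objective has absolute slope at most $3\mu_2$ in each cell. Since $1-b^2\ge1-|b|$ on $[-1,1]$, rounding each cell to a nearest sign gains at least the distance moved.

A non-fresh cell has a linear reward of slope $\mu_2$ toward the value required by (a). The steering and minor terms have total slope at most $\mu_2/2$. If the rounded value were wrong, flipping it would gain at least $\mu_2>\beta'$. Hence (a) holds.

*Step 4: the data.* By (a) and Lemma B.1, $\zeta_{i,p}(\mathrm b)$ now equals the sign required by (b). The steering term has slope $3\mu_2Y$ in that direction. Memory and the minor terms have total slope at most $\mu_2Y+\mu_2/4$. Moving $x_p$ to the required endpoint therefore gains at least the distance moved, and gives (b).

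*Step 5: the fresh cells.* At an instruction $t^-$, every fresh cell had value $(-1)^{t-1}$ in $\mathrm b_{t-1}$. The term $\mu_2l_i$ therefore cancels the memory term on these cells. At a positive instruction, neither term involves them. No output is active at an instruction with fresh cells.

As a function of the fresh signs, $\Phi$ is thus the function in (c), plus a constant, minus $y_iE$. By Lemma B.3, the last term varies by at most $1/5$. Since $\beta'\le1/10$, condition (c) holds. The point reached is the required $\mathrm z_i$.

*Step 6: the update.* Actual pre-activations at $\mathrm z$ differ from ideal pre-activations at $\mathrm z_i$ by at most $2L\nu+L\beta'\le1/10$. By Lemma B.2, inactive groups do not move, and active groups other than the squares have $\phi'=1$. By (2), (7) and (9), the updates of the latter differ from $y_i\,\mathrm{sgn}(a)\,\mathrm z_i$ by at most $\beta'+8YZ^2/\mu_3^2\le\omega$ in sup norm.

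It remains to check the retiring groups. Up to an error of $\nu$ per entry, a retiring clock, linear or memory group now has address weight zero and $e$-weight at most $-L/2$. Its pre-activation on $\mathcal Z$ is at most $-L/2+\sqrt L<0$.

A square group moves by $-\sigma \mathrm z$, where $\sigma=|\ell'|\phi'\in[1/4,3/4]$. Up to an error of $\nu$ per entry, its address weight is now $(\frac12-\sigma)\mathrm h_i$. Its pre-activation on $\mathcal Z$ is at most $L/4-(L-1)/2+\sqrt L<0$. ∎

**Lemma B.5.** An idle step preserves the invariant.

*Proof.* All negative groups have retired. Thus $Zf_{\mathrm W}=G-C$, where $G\ge0$ is the sum of the live groups at their actual weights. Given the attack $\mathrm z$, form $\mathrm z'$ by setting $\xi=\mathrm h_\circ$ and $e=1$. Lemma B.2 and the invariant give $G(\mathrm z')=0$, and (8) gives $|C(\mathrm z)-C(\mathrm z')|\le6L\chi$.

Write $\sigma=|\ell'(f_{\mathrm W}(\mathrm z))|\le1$. By $\beta$-optimality and the convexity of $\ell$,

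$$\beta\ge\ell(f_{\mathrm W}(\mathrm z'))-\ell(f_{\mathrm W}(\mathrm z))\ge\frac{\sigma\,(G(\mathrm z)-6L\chi)}Z .$$

Every multiplicity is at least 1, and $(\phi')^2\le2\phi$. Hence each live group satisfies

$$(\sigma\phi')^2\le2\sigma G(\mathrm z)\le2(Z\beta+6L\chi)\le\omega^2/Y^2.$$

By (2), its weight moves by at most $\omega$ in sup norm. ∎

### B.5 Proof of Theorem 3.1

On $\mathcal E$, the invariant holds at time $\tau$. The only live groups are then the outputs and the relays.

Consider the ideal weight of output $j$. Its address weight and its $e$-weight have been cancelled exactly. The vectors $\mathrm b_t$ alternate in sign over the even-length block $I_j$, and $\mathrm b_T=\mathbf 1$, so its cell weights are also zero. Its weight on $\mathrm x$ is

$$N(M,0,\dots,0)-\sum_{t\in I_j}(\mathrm x^\circ_t+\delta_t)-(\mathrm x_T^\circ+\mathbf 1).$$

By (3) and the definition of $\mathcal E$, this is within $1+2N\kappa+Y$ of $N\mathrm u_j/U$ in sup norm. Since $\mu_1/Z=U/N$, the contribution of the outputs to $F/Z$ differs from $\sum_j\langle \mathrm u_j,\mathrm x\rangle_+$ by at most

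$$\frac{kU}N\Big(\frac12+(d+1)Y(1+2N\kappa+Y)\Big)\le3\kappa kU(d+1)Y\le\frac\varepsilon8 .$$

Each of the $n+1$ relays has ideal pre-activation at most $3nL$ on $\mathcal Z$. Together they contribute at most $6n^2L/Z\le\varepsilon/8$ to $F/Z$. Lemmas B.3 and A.1 now give

$$|f_{\mathrm W_\tau}-\mathcal A(\widehat S)|\le\frac\varepsilon8+\frac\varepsilon8+\frac\varepsilon{10}+\frac\varepsilon2<\varepsilon\quad\text{on }\mathcal Z.$$

Undo the rescaling. Choose $P$ to exceed the size of the setup, $T_{\max}$, $1/(\alpha\kappa)$, and the reciprocal of the bound on $\beta$ in (7). ∎

### B.6 Proof of Proposition 3.2

Each step changes $\mathrm W$ by at most $\eta C_x$ in Frobenius norm, so the weights stay polynomially bounded. The loss is therefore Lipschitz in the input and in the weights, with polynomial constants. Binary search with an NP oracle, over a fine grid in the perturbation set, finds a $\beta/2$-optimal attack against any given rational weights.

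For a fixed attack, the update is Lipschitz in $\mathrm W$ with a polynomial constant. Numerical errors thus grow at most exponentially in a polynomial, and polynomially many bits of precision control them. With enough bits, each chosen attack is $\beta$-optimal for the exact iterate, and the final error is at most $\varepsilon$. ∎

## C Missing Proofs in Sections 3.2 and 3.3

*Proof of Theorem 3.3.* Let $\gamma=\varepsilon/20$, and take $\mathcal N$ from Lemma A.3. Write $\widehat L_{rob}(f;S)$ for the empirical robust loss. The robust loss is 1-Lipschitz in the supremum norm and is at most $2R+1$ on $\mathcal F_R$. For polynomial $n$, Hoeffding's inequality and a union bound over $\mathcal N$ give, with probability at least $1-\varepsilon/2$,

$$\sup_{f\in\mathcal F_R}|L_{rob}(f)-\widehat L_{rob}(f;S)|\le3\gamma .$$

Take $\rho\le\gamma/R$. Rounding the sample then changes each empirical robust loss by at most $\gamma$.

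Given a rounded sample $\widehat S$, define a game whose rows are the members of $\mathcal N$. Its columns are $n$-tuples $(\delta_1,\dots,\delta_n)$ from a $\gamma/R$-net of $[-\alpha,\alpha]^d$. The payoff is $\frac1n\sum_i\ell(y_if(\hat{\mathrm x}_i+\delta_i))$, computed to accuracy $\gamma$. The value of this game is at most $\inf_{f\in\mathcal F_R}\widehat L_{rob}(f;\widehat S)+2\gamma$.

After rescaling the payoffs, Theorem A.4 finds a $\gamma$-optimal multiset of rows. Let $g$ be their average, which lies in the convex set $\mathcal F_R$. By Jensen's inequality, and allowing $\gamma$ each for optimality, payoff accuracy and the net,

$$\widehat L_{rob}(g;\widehat S)\le\inf_{f\in\mathcal F_R}\widehat L_{rob}(f;\widehat S)+5\gamma .$$

Consequently $L_{rob}(g)\le\inf_{f\in\mathcal F_R}L_{rob}(f)+13\gamma$.

We fix the random bits by Adleman's argument. Truncate the zero-error algorithm at twice its expected running time and repeat it polynomially many times, returning zero if all attempts fail. The failure probability on each input is exponentially small. By a union bound, with probability at least $1-\varepsilon$, one random string works for every possible $\widehat S$.

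Fixing such a string gives an oracle learner of polynomial size. Apply Theorem 3.1 to it with accuracy $\gamma$. The excess robust loss is at most $14\gamma\le\varepsilon$, and the failure probability over the examples is at most $\gamma+\varepsilon/2\le\varepsilon$. ∎

*Proof of Corollary 3.4.* By Hoeffding's inequality, $\mathcal O(P^2\log(d/\varepsilon))$ negative examples make the transformed distribution $(\varepsilon,1/P)$-normalized with probability at least $1-\varepsilon$. The transformation maps balls of radius $\alpha$ to balls of radius $\alpha/2$. For $f\in\mathcal F_R$, the function $\mathrm x'\mapsto f(2\mathrm x'+\hat{\mathrm m})$ lies in $\mathcal F_{3R}$. Apply Theorem 3.3 conditionally on $\hat{\mathrm m}$. ∎

*Proof of Proposition 3.5.* We use the usual orthogonality argument for parities. Let $\Psi(\mathrm x)=\nabla_{\mathrm W}f_{\mathrm W_0}(\mathrm x,\mathrm p)$, so that $\|\Psi\|_F\le C_x$. Put $\theta=\eta(T'+1)\le\sqrt m/C_x^2$ and $u=\|\mathrm W-\mathrm W_0\|_F$. Smoothness of $\phi$ gives, on clean inputs,

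$$|f_{\mathrm W}-f_{\mathrm W_0}-\langle\Psi,\mathrm W-\mathrm W_0\rangle|\le\frac{C_x^2u^2}{2\sqrt m}\le\frac{u^2}{2\theta}.$$

The robust loss is at least the clean loss, and $\ell(t)\ge\ln2-t/2$. Therefore

$$\Delta(\mathcal D)\ge\ln2-\tfrac12\mathbb E[yf_{\mathrm W_0}]+\inf_{u\ge0}\Big(\frac{3u^2}{4\theta}-\frac u2\|\mathbb E[y\Psi]\|_F\Big)=\ln2-\tfrac12\mathbb E[yf_{\mathrm W_0}]-\frac\theta{12}\|\mathbb E[y\Psi]\|_F^2 .$$

Average over both signs and all sets $A$ with $|A|\ge2$, of which there are at least $2^{d-1}$. The middle term averages to zero. By Bessel's inequality, $\|\mathbb E[y\Psi]\|_F^2$ averages to at most $C_x^22^{1-d}$. This proves the first claim.

For the second, a parity is a function of $\sum_{p\in A}x_p$. Attainable sums are 2 apart, and an attack changes the sum by at most $1/2$. Take the piecewise linear function that equals the parity within distance $1/2$ of each attainable sum and interpolates in between. It has $\mathcal O(d)$ breakpoints and slopes at most 2, so it defines a network $g_A\in\mathcal F_{\mathcal O(d^2)}$. With the appropriate sign, $\pm\ln(1/\varepsilon)\,g_A$ has robust loss at most $\varepsilon$. ∎

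*Proof of Proposition 3.6.* Parities on at most one variable can be tested directly. For $|A|\ge2$, the noisy parity distribution is $(1/2,0)$-normalized. At radius $\alpha=1/(2d)$, the robust loss of $(\ln9)g_A$ equals the smallest possible clean logistic loss.

Run the assumed algorithm with $\varepsilon=0.03$. With probability at least $0.97$, its output $f$ has excess clean loss at most $0.03$. By Pinsker's inequality, the conditional excess loss is at least $2(0.4)^2=0.32$ wherever $\mathrm{sgn}f$ disagrees with the parity. The disagreement probability is thus below $1/10$.

For each coordinate $p$, flipping $x_p$ in a uniform input changes $\mathrm{sgn}f$ with probability at least $0.8$ if $p\in A$, and at most $0.2$ otherwise. Estimating these probabilities recovers $A$ in polynomial time. ∎
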